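# The Optimal Regret of Zero-Inflated Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a zero-inflated bandit, arm $k$ pays nothing with probability $1-p_k$ and otherwise pays a sub-Weibull amount with tail parameter $\theta$. Wei, Wan, Shi and Song proved a regret bound with main term $\sum_k p_k^{-2}\Delta_k^{-1}\log T$, and left the optimal dependence on the instance open. We determine this dependence. An anytime upper confidence bound algorithm satisfies an explicit finite-time bound that improves each of these summands by a factor of at least order $1/p_k$, and we prove matching lower bounds. For an arm whose gap and non-zero mean are of constant order, the optimal coefficient of $\log T$ has order $p_k^{-1/(1+\theta)}$. The algorithm also attains the exact asymptotic constant. A capped version keeps this constant and achieves the minimax rate, with no logarithmic factor and no knowledge of the $p_k$.

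## 1 Introduction

Rewards in advertising, lending and mobile health are zero on most rounds. Wei et al. [20] model such a reward as a Bernoulli indicator times a sub-Weibull amount, and call the resulting problem a zero-inflated (ZI) bandit. A basic question is how its regret depends on the probability of a non-zero reward. Two kinds of results bear on this question.

- **Bounds for the ZI model.** Theorem 4.1 of [20], to our knowledge the best finite-time bound for the model, gives an upper confidence bound (UCB) algorithm with
$$\mathcal R(T)\lesssim \sum_{k\ge2}\frac{\log T}{p_k^2\Delta_k}+\sum_{k\ge 2}\frac{\log^{(1/\theta)\vee1}T}{p_k}+\frac{\log T}{p_1^2}\sum_{k\ge2}\Delta_k. \tag{1}$$
Section 6 of that paper asks for an algorithm whose coefficient of $\log T$ is optimal up to a factor that does not depend on the instance.
- **General asymptotic theory.** Recent work gives conditions on a reward class under which the Burnetas–Katehakis lower bound [8] is attained [18, 19]. These results fix an instance and let $T\to\infty$. They do not say how large the bound is for ZI rewards, or how the remainder behaves as $p_k\to0$.

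| Quantity | Regime | Bound in [20] | Optimal order |
|---|---|---|---|
| Coefficient of $\log T$ for arm $k$ | $\mu_k\asymp 1/p_k$ | $p_k^{-2}\Delta_k^{-1}$ | $p_k^{-1}\Delta_k^{-1}$ |
| | $\mu_k\asymp1,\ \Delta_k\asymp1$ | $p_k^{-2}$ | $p_k^{-1/(1+\theta)}$ |
| | $\mu_k\asymp1,\ \Delta_k\asymp p_k$ | $p_k^{-3}$ | $1$ |
| Worst case, all $p_k\asymp p$, $T\ge K/p$ | $\mu_k\lesssim1/p$ | $p^{-3/2}\sqrt{KT}$ † | $p^{-1/2}\sqrt{KT}$ |
| | $\mu_k\lesssim1$ | $p^{-3/2}\sqrt{KT}$ † | $p^{1/2}\sqrt{KT}$ |

*Table 1. Regret for small $p_k$ and fixed tail and size parameters. Here $\mu_k$ is the mean of the non-zero part, and only the first sum in (1) is shown. † Thompson sampling, for sub-Gaussian noise (Theorem 4.2 of [20]).*

**Contributions.** First, we replace (1) by a bound of order $\sum_k(H_k\log T+\Delta_k/p_k)$, with the explicit $H_k$ in (4). It has no dependence on $p_1$ and no higher power of $\log T$. The same algorithm attains the Burnetas–Katehakis constant of the model, so the factor asked about in [20] can be taken to be one. Second, we prove that both terms of our bound are necessary, even at finite horizons. Third, we find the minimax regret as a function of the sparsity level and attain it adaptively, for every $\theta>0$. Table 1 lists some consequences.

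**Related work.** Our index specializes the divergence-based UCB rule of [8, 9, 2]. Its dual form follows [14, 1], and its mixture-martingale analysis follows [2], with a volume argument from [6]. Baudry et al. [5] prove asymptotic optimality under a centered moment condition on the whole reward. ZI rewards obey no such condition uniformly, because their variance can be of order $1/p_k$. Our limit statement (6) is of the kind that [18, 19] provide once their hypotheses are verified. The main new results here are the explicit rate, its validity at every horizon, and its optimality.

Robust UCB [7] and Robust MOSS [21] need a known moment bound, which the ZI model does not supply, and adapting to an unknown bound is costly in general [12, 13]. Our minimax algorithm combines the product bound of [20], median-of-means estimates as in [7], and the confidence levels of MOSS [3]. Pairing an asymptotically optimal rule with a MOSS-type bound is an idea from [11, 16]. Outside bandits, empirical likelihood for data with many zeros appears in [10].

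## 2 Zero-Inflated Multi-Armed Bandits

**Setup.** We use the model of [20]. The tail parameter $\theta>0$ and the size parameter $C>0$ are known, and $\psi(u)=\exp(|u/C|^\theta)$. Let $\mathcal G_m$ be the set of laws $G$ on $\mathbb R$ with mean $m$, no atom at zero, and $\mathbb E_G\psi(X-m)\le2$. By Markov's inequality and integration, every such law satisfies
$$G(|X-m|\ge x)\le2e^{-(x/C)^\theta},\qquad \operatorname{var}_G(X)\le\bar\sigma^2:=2\Gamma(1+2/\theta)C^2. \tag{2}$$

There are $K\ge2$ arms. A pull of arm $k$ returns $R=XY$, where $Y\sim\operatorname{Bernoulli}(p_k)$ and $X\sim F_k\in\mathcal G_{\mu_k}$ are independent. As in [20], the mean $r_k=p_k\mu_k$ lies in $(0,1)$ and arm 1 is optimal. Ties are allowed. Write
$$\Delta_k=r_1-r_k,\qquad \sigma_k^2=\operatorname{var}_{F_k}(X),\qquad v_k=\operatorname{var}(R)=p_k\sigma_k^2+p_k(1-p_k)\mu_k^2.$$
If $N_k(T)$ counts the pulls of arm $k$ in $T$ rounds, the regret is $\mathcal R(T)=\sum_k\Delta_k\mathbb EN_k(T)$. We drop the index $k$ when discussing one arm. Unless stated otherwise, $\lesssim$ hides constants that depend **only on $\theta$**.

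**Where the product method loses.** The index of [20] multiplies a Hoeffding bound for $p$ by a sample-mean bound for $\mu$. The Hoeffding radius does not shrink with $p$. The sample mean inherits the Weibull tail, which produces the second sum in (1). The analysis also needs order $p^{-2}\log T$ pulls before its confidence bound applies, which produces the third sum.

### 2.1 Joint likelihood and the upper confidence bound approach

The divergence between arms $(p,F)$ and $(q,G)$ is $\operatorname{kl}(p,q)+p\operatorname{KL}(F,G)$, where $\operatorname{kl}$ is the Bernoulli divergence. Define
$$L(F,m)=\inf_{G\in\mathcal G_m}\operatorname{KL}(F,G).$$
Suppose that $n$ pulls of an arm gave $B_n$ non-zero rewards, with empirical law $\widehat F_n$, and let $\widehat p_n=B_n/n$. We measure the evidence against a candidate pair $(q,m)$ by
$$Z_n(q,m)=n\operatorname{kl}(\widehat p_n,q)+B_nL(\widehat F_n,m),$$
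where a term with zero count is zero.

> **Algorithm 1: Joint UCB for ZI bandits**
>
> **Data:** $\theta$ and $C$. Let $\beta(t,n)=\log t+2\log\log(et)+3\log(n+1)+1$.
>
> For $t=1,2,\dots$:
> 1. For each arm $k$, with $n=N_k(t-1)$ and $\sup\emptyset=0$, compute from its data
> $$U_k(t)=\sup\{qm:\ q\in(0,1],\ 0\le qm\le1,\ Z_n(q,m)\le\beta(t,n)\}.$$
> 2. Pull an arm $A_t$ that maximizes $U_k(t)$.

The function $L$ is the value of a two-dimensional concave program. For $\lambda\in\mathbb R^2$, put
$$e_\lambda(u)=1+\lambda_1u+\lambda_2(\psi(u)-2),\qquad \Lambda=\{\lambda:\ \lambda_2\ge0,\ e_\lambda\ge0\text{ on }\mathbb R\}.$$

**Lemma 2.1.** *The set $\Lambda$ is compact and convex, with non-empty interior. If $F(\{0\})=0$ and $\mathbb E_F|X|^\theta<\infty$, then*
$$L(F,m)=\max_{\lambda\in\Lambda}\mathbb E_F\log e_\lambda(X-m).$$
*This function of $m$ is finite and continuous. For empirical laws of i.i.d. samples from $F$, almost surely $L(\widehat F_n,\cdot)\to L(F,\cdot)$ uniformly on compact sets.*

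The next lemma shows that the index is valid from the first pull, however small $p$ is.

**Lemma 2.2.** *For every arm and every $x\ge0$,*
$$\mathbb P\big(\exists n:\ Z_n(p,\mu)>x+3\log(n+1)+1\big)\le e^{-x}.$$

The key step is to find how many non-zero observations are needed, per unit of evidence, to exclude an increase of $\mu$ by $w$. For $F$ with variance $\sigma^2$, the answer is
$$h(w)=\begin{cases}\dfrac{\sigma^2}{w^2}+\dfrac Cw\log^{1/\theta}\Big(e+\dfrac Cw\Big),&0<w\le C,\\[2mm] (C/w)^\theta,&w>C.\end{cases}\tag{3}$$
We say that $F$ has *slack* $\kappa\in(0,1)$ if it is also sub-Weibull with size $\kappa C$, that is, if $\mathbb E_F\psi((X-\mu)/\kappa)\le2$.

**Lemma 2.3.** *Let $F\in\mathcal G_\mu$ with $\mu>0$, and let $w>0$.*

*(i) There are a number $I\gtrsim1/h(w)$ and a function $f>0$ with bounded logarithm such that $\mathbb E_F[1/f]\le e^{-I}$, and $\mathbb E_Gf\le1$ for all $m\ge\mu+w$ and $G\in\mathcal G_m$.*

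*(ii) If $F$ has slack $\kappa$, then $L(F,\mu+w)\le c(\theta,\kappa)/h(w)$.*

### 2.2 A capped index for the worst case

For a known horizon $T$, we cap the index by a product bound at a lower confidence level. For $j\ge0$ let
$$n_j=3\cdot2^j,\qquad b_j=4+\lceil2\log^+(T/(Kn_j))\rceil,$$
where $\log^+=\max\{\log,0\}$. Consider the first $n=n_j$ rewards of an arm, and write $b=b_j$ and $B=B_n$. If $B<b$, set $V_j=\infty$. Otherwise set
$$V_j=\max\Big\{\widetilde r,\ \big(\sqrt{\widehat p_n}+\sqrt{b/n}\big)^2\big(\widetilde\mu+8\bar\sigma\sqrt{b/B}\big)\Big\}.$$
Here $\widetilde r$ is the median of the means of three equal blocks of the $n$ rewards. Similarly, $\widetilde\mu$ is a median of the means of $b$ disjoint blocks of $\lfloor B/b\rfloor$ non-zero rewards.

> **Algorithm 2: Capped joint UCB for ZI bandits**
>
> **Data:** $T$, $\theta$ and $C$.
>
> For $t=1,\dots,T$, pull an arm that maximizes the minimum of $U_k(t)$ and its caps $V_{k,j}$ with $n_j\le N_k(t-1)$.

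**Lemma 2.4.** *For every arm, every $j\ge 0$ and every $d>0$:*

*(i) $\mathbb P(V_j<r)\le3\min\{1,Kn_j/T\}^2$.*

*(ii) $\mathbb E(r-V_j)_+^2\le9v/n_j$ and $\mathbb P(V_j<r-d)\le27v^2/(n_jd^2)^2$.*

*(iii) $\mathbb P(V_j\ge r+d)\le4(b_jM/n_j)^2$, where $M=\max\{4/p,\ 256^2p(\mu+\bar\sigma)^2/d^2\}$.*

## 3 Theory

### 3.1 Problem-dependent regret bounds

For a suboptimal arm define
$$H_k=\frac{v_k}{\Delta_k}+\mu_k+C\log^{1/\theta}\Big(e+\frac{Cp_k}{\Delta_k}\Big)+\Big(\frac{C^\theta\Delta_k}{p_k}\Big)^{1/(1+\theta)} \tag{4}$$
and
$$\mathcal K_k=\inf\{\operatorname{kl}(p_k,q)+p_kL(F_k,m):\ q\in(0,1],\ r_1<qm<1\}.$$
Thus $\mathcal K_k$ is the least divergence from arm $k$ to an arm of the model with mean above $r_1$. A policy is *consistent* if its regret is $o(T^a)$ for every $a>0$ on every instance. The Burnetas–Katehakis bound ([8]; [17, Theorem 16.2]) states that every consistent policy satisfies
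$$\liminf_{T\to\infty}\frac{\mathcal R(T)}{\log T}\ge\sum_{k:\Delta_k>0}\frac{\Delta_k}{\mathcal K_k}.$$

**Theorem 3.1.** *On every ZI bandit with sub-Weibull noise, Algorithm 1 satisfies, for all $T\ge2$,*
$$\mathcal R(T)\lesssim\sum_{k:\Delta_k>0}\Big(H_k\log T+\frac{\Delta_k}{p_k}\Big). \tag{5}$$
*Moreover,*
$$\lim_{T\to\infty}\frac{\mathcal R(T)}{\log T}=\sum_{k:\Delta_k>0}\frac{\Delta_k}{\mathcal K_k}. \tag{6}$$

To compare with (1), fix $\theta$ and $C$ as [20] does. Since $\mu_k\le1/p_k$, $v_k\le\bar\sigma^2+1/p_k$ and $\Delta_k\le1$, each summand of (5) is $O(p_k^{-1}\Delta_k^{-1}\log T)$. So the first sum in (1) always improves by a full power of $p_k$, and the other two sums disappear. Table 1 shows that the gain can be much larger. The next theorem shows that (5) has the right order.

**Theorem 3.2.** *Consider an instance whose suboptimal arms have slack $\kappa$. The following hold with a constant $c>0$ that depends only on $\theta$, $C$ and $\kappa$.*

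*(i) Every suboptimal arm has $\Delta_k/\mathcal K_k\ge cH_k$. Hence every consistent policy has $\liminf_T\mathcal R(T)/\log T\ge c\sum_{k:\Delta_k>0}H_k$.*

*(ii) Let $r_1<1/2$, and fix $T$ and $\rho>0$. Suppose a policy has regret at most $\rho$ on this instance, and on every instance obtained by replacing one arm without lowering its non-zero probability. Then on this instance*
$$\mathcal R(T)\ge c\sum_{k:\,T\Delta_k\ge8\rho}\Big(H_k\log\frac{T\Delta_k}{8\rho}+\frac{\Delta_k}{p_k}\Big).$$

By Theorem 3.3 below, the hypothesis of (ii) can be met with $\rho$ of order $\sqrt{KT/\min_jp_j}$. The logarithm is then of order $\log T$ once $T$ is polynomially large in $K$, $1/\min_jp_j$ and $1/\Delta_k$.

The exponent $1/(1+\theta)$ has a simple interpretation. A rarely paying arm could be optimal if it paid more often, with probability $q$, and also paid more, by about $\Delta/q$. These two changes cost about $q$ and $p(\Delta/(Cq))^\theta$ units of information per pull. Balancing them gives the last term of (4). The additive term $\Delta_k/p_k$ is the cost of waiting for the first non-zero reward.

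### 3.2 Problem-independent regret bounds

**Theorem 3.3.** *(i) On every instance and for every $T$, Algorithm 2 satisfies*
$$\mathcal R(T)\lesssim S\sqrt{KT},\qquad S=\max_k\Big(\frac{r_1}{\sqrt{p_k}}+C\sqrt{p_k}\Big).$$
*It also satisfies $\limsup_T\mathcal R(T)/\log T\le\sum_{k:\Delta_k>0}\Delta_k/\mathcal K_k$.*

*(ii) Let $p\in(0,1/4]$ and $\bar r\in(0,1)$. Over the instances with all $p_k\in[p,2p]$ and all $r_k\le\bar r$, the minimax regret is, up to factors depending only on $\theta$,*
$$\min\Big\{\bar rT,\ \Big(\frac{\bar r}{\sqrt p}+C\sqrt p\Big)\sqrt{KT}\Big\}.$$

Algorithm 2 attains this rate without knowing $p$ or $\bar r$. For fixed $\bar r$ the rate becomes linear in $T$ as $p\to0$, so no sublinear bound holds uniformly over the whole ZI model. When the non-zero means are bounded, $\bar r\asymp p$ and sparsity lowers the regret to order $\sqrt{pKT}$.

## 4 Discussion

**Scope of the results.** The upper bounds and the exact limit (6) hold on every instance. Only the explicit lower bounds of Theorem 3.2 require slack, which holds whenever the learner's $C$ exceeds the true size by a fixed factor. Our results are statistical. The index requires a search over $(q,m)$ with a concave program inside, and we have not studied its running time or empirical performance.

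**Open questions.** We prove (5) for Algorithm 1 and the logarithm-free minimax bound for Algorithm 2. We do not know whether one algorithm has both properties. The contextual and finite-moment models of [20] are not treated here.

## A Proof of Lemmas

Each arm has an infinite i.i.d. stream $(X_i,Y_i)$, which the policy reads in order. We use two standard inequalities:
$$\operatorname{KL}(P,Q)\ge\mathbb E_P\log f\quad\text{if }f\ge0\text{ and }\mathbb E_Qf\le1, \tag{7}$$
$$(\sqrt p-\sqrt q)^2\le\operatorname{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}. \tag{8}$$

### Proof of Lemma 2.1

**Step 1: The set $\Lambda$.** It is closed and convex. Evaluating $e_\lambda$ at $0$ and $\pm C$ gives $\lambda_2\le1$ and $|\lambda_1|\le2/C$. There is $c_0>0$ with $\psi(u)\ge c_0|u|$ for all $u$. So $\Lambda$ contains the open set $\{0<\lambda_2<1/2,\ |\lambda_1|<c_0\lambda_2\}$, and $e_\lambda\le c_1\psi$ on $\Lambda$ for some constant $c_1$.

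**Step 2: Duality.** Write $u=x-m$. For $G\in\mathcal G_m$ and $\lambda\in\Lambda$ we have $\mathbb E_Ge_\lambda(u)\le1$. Hence (7) gives $L(F,m)\ge\mathbb E_F\log e_\lambda(u)$.

For the converse, consider pairs $(g,\omega)$ of the following kind. The function $g>0$ has $\mathbb E_F[g\psi(u)]<\infty$ and $\mathbb E_F|\log g|<\infty$. The measure $\omega\ge0$ is a finite sum of point masses in $\mathbb R\setminus\{0\}$. These pairs form a convex set that contains $(1/\psi,0)$. Put $G=gF+\omega$ and define the convex functional
$$\Phi(g,\omega)=-\mathbb E_F\log g+G(\mathbb R)-1\ge0.$$
For $y\in\mathbb R^2$, let $\Phi^*(y)$ be its infimum subject to $\int u\,dG=y_1$ and $\int(\psi-2)\,dG\le y_2$.

Point masses at $m\pm u_0$ contribute the vectors $(\pm u_0,\psi(u_0)-2)$ to these two integrals. With one small and one large $u_0\ne|m|$, these vectors generate $\mathbb R^2$ as a cone. So $\Phi^*$ is finite on $\mathbb R^2$. It is also convex, and non-increasing in $y_2$.

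If $(g,\omega)$ is feasible for $y=0$, then $G/G(\mathbb R)\in\mathcal G_m$, and
$$L(F,m)\le-\mathbb E_F\log g+\log G(\mathbb R)\le\Phi(g,\omega).$$
Thus $L(F,m)\le\Phi^*(0)<\infty$. Let $-\lambda$ be a subgradient of $\Phi^*$ at $0$. Then $\lambda_2\ge0$, and every pair satisfies
$$-\mathbb E_F\log g+\int e_\lambda\,dG-1\ge L(F,m).$$
Taking $\omega$ to be an arbitrarily large point mass, and using continuity, shows that $e_\lambda\ge0$. So $\lambda\in\Lambda$. Taking $\omega=0$ and $g=1/(e_\lambda+\epsilon\psi)$ gives $\mathbb E_F\log(e_\lambda+\epsilon\psi)\ge L(F,m)$. Let $\epsilon\downarrow0$ and apply monotone convergence.

**Step 3: Continuity and convergence.** For $\epsilon\in(0,1)$, let $L_\epsilon$ be the dual maximum with $e_\lambda$ replaced by $e_{(1-\epsilon)\lambda}=\epsilon+(1-\epsilon)e_\lambda$. Then $L+\log(1-\epsilon)\le L_\epsilon\le L$, uniformly in both arguments.

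The integrand of $L_\epsilon$ is continuous in $(\lambda,m)$. On compact sets of $(\lambda,m)$ its absolute value is at most a multiple of $1+|x|^\theta$. Dominated convergence shows that $L_\epsilon(F,\cdot)$ is continuous. The uniform strong law for continuous, dominated families over a compact set [15] shows that $L_\epsilon(\widehat F_n,\cdot)\to L_\epsilon(F,\cdot)$ locally uniformly. Let $\epsilon\downarrow0$ along a sequence. ∎

### Proof of Lemma 2.2

For $s\in[0,1]$ and $\lambda\in\Lambda$, let
$$W_n(s,\lambda)=\prod_{i\le n:\,Y_i=1}\frac sp\,e_\lambda(X_i-\mu)\prod_{i\le n:\,Y_i=0}\frac{1-s}{1-p}.$$
Each new factor has conditional mean at most $s+(1-s)=1$. So the average $W_n$ of $W_n(s,\lambda)$ under the uniform law on $[0,1]\times\Lambda$ is a non-negative supermartingale with $W_0=1$.

This average factorizes. With $B=B_n$,
$$\int_0^1s^B(1-s)^{n-B}ds=\frac1{(n+1)\binom nB}\ge\frac{\widehat p_n^{\,B}(1-\widehat p_n)^{n-B}}{n+1}.$$
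So the factor involving $s$ is at least $e^{n\operatorname{kl}(\widehat p_n,p)}/(n+1)$.

Next, let $\lambda^*$ be the maximizer in Lemma 2.1 for $(\widehat F_n,\mu)$, or $0$ if $B=0$. The set $\frac n{n+1}\lambda^*+\frac1{n+1}\Lambda\subset\Lambda$ has relative area $(n+1)^{-2}$, and on it $e_\lambda\ge\frac n{n+1}e_{\lambda^*}$. So the factor involving $\lambda$ is at least $e^{BL(\widehat F_n,\mu)-1}/(n+1)^2$.

Hence $\log W_n\ge Z_n(p,\mu)-3\log(n+1)-1$, and Ville's maximal inequality finishes the proof. ∎

### Proof of Lemma 2.3

Rescale so that $C=1$, and let $\varepsilon$ denote $X$ minus its mean. Put $\ell=c_2\log^{1/\theta}(e+1/w)$. By (2) and Cauchy–Schwarz, the expectation below is $\lesssim e^{-\ell^\theta/2}$. We can therefore fix $c_2=c_2(\theta)\ge1$ so that every law in every $\mathcal G_m$ satisfies
$$\mathbb E\big[(|\varepsilon|+\varepsilon^2)\mathbf 1\{|\varepsilon|>\ell\}\big]\le w/4. \tag{9}$$

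**Step 1: Part (i) for $w\le w_1:=2(2\log8)^{1/\theta}$.** Let $\phi$ clip its argument to $[-w-\ell,w+\ell]$. Under $G\in\mathcal G_m$ with $m\ge\mu+w$,
$$\phi(X-\mu)\ge\phi(\varepsilon+w)\ge\varepsilon+w-(\varepsilon-\ell)_+.$$
So $\mathbb E_G\phi(X-\mu)\ge3w/4$ by (9). Under $F$ we have $\mathbb E\phi(\varepsilon)\le w/4$ and $\mathbb E\phi(\varepsilon)^2\le\sigma^2$. Set
$$\gamma=\min\Big\{\frac1{2(w+\ell)},\frac w{8\sigma^2}\Big\},\qquad f(x)=e^{3\gamma w/4}\big(1-\gamma\phi(x-\mu)\big).$$
Then $\mathbb E_Gf\le1$. Since $1/(1-y)\le1+y+2y^2$ for $y\le1/2$,
$$\mathbb E_F[1/f]\le e^{-3\gamma w/4}(1+\gamma w/4+2\gamma^2\sigma^2)\le e^{-\gamma w/4}.$$
Take $I=\gamma w/4$, so that $1/I\le8(1+\ell/w)+32\sigma^2/w^2$. For $w\le1$ this is $\lesssim h(w)$. For $1<w\le w_1$ it is $\lesssim1\lesssim h(w)$.

**Step 2: Part (i) for $w>w_1$.** Let $\eta=2e^{-(w/2)^\theta}$. Set $f(x)=1/(2\eta)$ for $x<\mu+w/2$, and $f(x)=1/2$ otherwise. By (2), $\mathbb E_Gf\le1$ and $\mathbb E_F[1/f]\le4\eta\le e^{-(w/2)^\theta/2}$. Take $I=(w/2)^\theta/2$.

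**Step 3: Part (ii) for $w$ bounded away from zero.** Constants may now depend on $\kappa$. We have $|\varepsilon|+w\le\max\{|\varepsilon|/\sqrt\kappa,\ w/(1-\sqrt\kappa)\}$. The slack condition and Jensen's inequality then give
$$\mathbb E_F\psi(\varepsilon-w)\le\xi e^{\zeta w^\theta},\qquad \xi=2^{\kappa^{\theta/2}}<2,\quad\zeta=(1-\sqrt\kappa)^{-\theta}. \tag{10}$$
For $\eta_0\le1/2$, let $\eta=\eta_0e^{-\zeta w^\theta}$ and $G=\eta F+(1-\eta)\delta_{\mu+w/(1-\eta)}$. This law has mean $\mu+w$, and
$$\mathbb E_G\psi(X-\mu-w)\le2\eta_0+\psi(2\eta_0we^{-\zeta w^\theta}).$$
For a small constant $\eta_0$, the right side is at most 2 for all $w$. Hence $L(F,\mu+w)\le\log(1/\eta)\lesssim1+w^\theta$. This proves (ii) for $w\ge w_0$, for any constant $w_0>0$.

**Step 4: Part (ii) for small $w$.** Fix $c_3\ge8$ with $(1+4/c_3)\xi<2$, and let $w<w_0$ for a sufficiently small constant $w_0$.

Suppose first that $\sigma^2\le c_3w\ell$, so that $h(w)\lesssim\ell/w$. Put $y=(\frac12\log\frac1w)^{1/\theta}$, which satisfies $y\ge1$ and $y\gtrsim\ell$. The law $G=(1-w/y)F+(w/y)\delta_{\mu+y}$ has mean $\mu+w$. By (10),
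$$\mathbb E_G\psi(X-\mu-w)\le\xi e^{\zeta w^\theta}+\sqrt w\le2.$$
Thus $L(F,\mu+w)\le-\log(1-w/y)\le2w/y\lesssim1/h(w)$.

Suppose instead that $\sigma^2>c_3w\ell$, so that $h(w)\lesssim\sigma^2/w^2$. Now let $\phi$ clip to $[-\ell,\ell]$. By (9), $\chi:=\mathbb E_F[\varepsilon\phi(\varepsilon)]\ge\sigma^2-w/4\ge\sigma^2/2$. Define
$$\frac{dG}{dF}=1+\frac w\chi\big(\phi(\varepsilon)-\mathbb E_F\phi(\varepsilon)\big).$$
This density is within $4/c_3$ of one, and $G$ has mean $\mu+w$. By (10) and the choice of $c_3$, we have $G\in\mathcal G_{\mu+w}$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$,
$$\operatorname{KL}(F,G)\le w^2\sigma^2/\chi^2\le4w^2/\sigma^2\lesssim1/h(w).\qquad∎$$

### Proof of Lemma 2.4

Write $n,b,B$ as in Section 2.2. For $y\ge1$ consider three events:

- (a) $|\sqrt{\widehat p_n}-\sqrt p|\le\sqrt{yb/n}$;
- (b) either $B<b$, or $|\widetilde\mu-\mu|\le8\bar\sigma\sqrt{yb/B}$;
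- (c) $|\widetilde r-r|\le\sqrt{3yv/n}$.

By Chernoff's bound and (8), event (a) fails with probability at most $2e^{-yb}$. For (b), condition on the $Y_i$. Each block has at least $B/(2b)$ observations, so by Chebyshev's inequality its mean violates the bound with probability at most $1/(32y)$. The median violates it only if at least half of the blocks do. So (b) fails with probability at most $2^b(32y)^{-b/2}=(8y)^{-b/2}$. In the same way, (c) fails with probability at most $3/y^2$.

For (i), take $y=1$. Events (a) and (b) imply $V_j\ge r$, and their failure probabilities sum to at most $3e^{-b}\le3\min\{1,Kn/T\}^2$.

For (ii), use $V_j\ge\widetilde r$. The squared error of $\widetilde r$ is at most the sum of the three squared block errors, whose mean is $9v/n$. The tail bound is (c) with $y=nd^2/(3v)$. It is trivial if $v=0$ or $y<1$.

For (iii), we may assume that $y:=n/(bM)\ge1$. Since $b\ge4$, all three events hold with probability at least $1-4/y^2$. Put
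$$u=\sqrt{\frac{yb}{np}}=\frac1{\sqrt{pM}}\le\min\Big\{\frac12,\frac d{256p(\mu+\bar\sigma)}\Big\}.$$
By (a), $B\ge np/4\ge b$, and the first factor of the product in $V_j$ is at most $p(1+2u)^2\le p(1+6u)\le4p$. By (b), the second factor is at most $\mu+32\bar\sigma u$. By (c) and $v\le p(\mu+\bar\sigma)^2$, we have $\widetilde r\le r+pu(\mu+\bar\sigma)$. Therefore $V_j\le r+128pu(\mu+\bar\sigma)\le r+d/2$. ∎

## B Proof of the Regret Upper Bounds

### B.1 Proof of Theorem 3.1

Fix a suboptimal arm $k$ and drop its index.

**Step 1: Reduction to one arm.** By Lemma 2.2,
$$\sum_{t\ge1}\mathbb P(U_1(t)<r_1)\le\sum_{t\ge1}\frac1{t\log^2(et)}\le2. \tag{11}$$
For $x\in(r,r_1)$ define
$$Z_n^*(x)=\inf\{Z_n(q,m):\ q\in(0,1],\ x\le qm\le1\}.$$
If $A_t=k$ and $U_1(t)\ge r_1$, then $U_k(t)>x$. So $Z^*_n(x)\le\beta(T,n)$ for $n=N_k(t-1)$. Each value of $n$ occurs at most once among the pulls of arm $k$. Hence
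$$\mathbb EN_k(T)\le3+\sum_{n=1}^T\mathbb P\big(Z_n^*(x)\le\beta(T,n)\big). \tag{12}$$

**Step 2: Splitting the alternatives.** Put
$$d=x-r,\qquad z=\frac d{2pC},\qquad w=C\min\{z,z^{1/(1+\theta)}\},\qquad s=\frac d{2(\mu+w)}.$$
Then $pw\le d/2$, so $(p+s)(\mu+w)\le x$. Every pair with $qm\ge x$ therefore has $q\ge p+s$ or $m\ge\mu+w$.

For the second case, take $f$ and $I$ from Lemma 2.3(i). For the first, put
$$\gamma=\min\Big\{\frac12,\frac s{4p(1-p)}\Big\},\qquad g(y)=e^{\gamma s}\big(1-\gamma(y-p)\big),\qquad J=\frac{\gamma s}2.$$
Under $\operatorname{Bernoulli}(q)$ with $q\ge p+s$, the mean of $g$ is at most 1. Under $\operatorname{Bernoulli}(p)$,
$$\mathbb E[1/g]\le e^{-\gamma s}\big(1+2\gamma^2p(1-p)\big)\le e^{-J}.$$
Applying (7) to the empirical laws gives
$$Z_n^*(x)\ge\min\Big\{\sum_{i\le n}\log g(Y_i),\ \sum_{i\le n}Y_i\log f(X_i)\Big\}.$$

Let $\alpha=1/\max\{1,I\}$. By Jensen's inequality and $\alpha I\le1$,
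$$\mathbb Ef(X)^{-\alpha Y}\le1-p+pe^{-\alpha I}\le e^{-\alpha pI/2}.$$
Markov's inequality now gives, for every $\beta\ge0$,
$$\mathbb P(Z_n^*(x)\le\beta)\le e^{\beta-nJ}+e^{\alpha(\beta-npI/2)}. \tag{13}$$
For $a\ge0$ and $b>0$ we have $\sum_{n\ge1}\min\{1,e^{a-nb}\}\le(a+1)/b$. So (12) and (13) yield
$$\mathbb EN_k(T)\le3+\frac2p+\big(\beta(T,T)+1\big)\Big(\frac1J+\frac2{pI}\Big). \tag{14}$$

**Step 3: The finite-time bound.** Using $1/J\le4/s+8p(1-p)/s^2$ and $pw\le d/2$,
$$\frac dJ\le8(\mu+w)+\frac{32p(1-p)(\mu+w)^2}d\lesssim\mu+w+\frac{p(1-p)\mu^2}d.$$
Also $d/(pI)\lesssim Cz\,h(w)$, and by (3),
$$Cz\,h(w)=\begin{cases}2p\sigma^2/d+C\log^{1/\theta}(e+1/z),&z\le1,\\ Cz^{1/(1+\theta)},&z>1.\end{cases}$$
Choose $d=\Delta/2$, and recall that $w\le Cz^{1/(1+\theta)}$. Then $\Delta\big(1/J+2/(pI)\big)\lesssim H_k$. Since $\beta(T,T)+1\lesssim\log T$, multiplying (14) by $\Delta$ and summing over the arms proves (5).

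**Step 4: Growth of the evidence.** For $x\in(r,r_1]$ let
$$\mathcal K(x)=\inf\{\operatorname{kl}(p,q)+pL(F,m):\ q\in(0,1],\ x\le qm\le1\}.$$
This is finite by Lemma 2.1. It is positive, because Step 2, (7) and Jensen's inequality give $\mathcal K(x)\ge\min\{J,pI\}$. Continuity of $L(F,\cdot)$ and $r_1<1$ give $\mathcal K(r_1)=\mathcal K_k$. We claim that
$$\liminf_n Z_n^*(x)/n\ge\mathcal K(x)\ \text{ a.s.},\qquad\lim_{x\uparrow r_1}\mathcal K(x)=\mathcal K_k. \tag{15}$$

By Lemma 2.3(i), (7) and the strong law, almost surely every integer $w>C$ satisfies
$$\liminf_n\inf_{m\ge\mu+w}L(\widehat F_n,m)\gtrsim(w/C)^\theta.$$
Suppose the lower limit in (15) is finite. Take near-minimizers $(q_n,m_n)$ along a subsequence that realizes it. The last display and $\widehat p_n\to p>0$ show that $m_n$ is bounded. Hence $q_n\ge x/m_n$ is bounded away from zero, and a further subsequence converges to a feasible pair. Lower semicontinuity of $\operatorname{kl}$ and Lemma 2.1 now give the first claim.

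The same compactness argument, with $(p,F)$ in place of the empirical quantities and with $x_n\uparrow r_1$, gives $\liminf_n\mathcal K(x_n)\ge\mathcal K(r_1)$. Since $\mathcal K$ is non-decreasing, the second claim follows.

**Step 5: The exact constant.** Fix $x\in(r,r_1)$ and $\eta>0$. By (13), there is a constant $a$, depending on the instance and on $x$, such that the terms of (12) with $n>a\log T$ sum to $O(1)$.

For $n\le a\log T$ we have $\beta(T,n)=(1+o(1))\log T$, uniformly in $n$. By (15), the terms with $(1+\eta)\log T/\mathcal K(x)\le n\le a\log T$ therefore tend to zero uniformly, and they sum to $o(\log T)$. Bounding the remaining terms by one gives
$$\limsup_T\frac{\mathbb EN_k(T)}{\log T}\le\frac{1+\eta}{\mathcal K(x)}.$$
Let $\eta\downarrow0$ and $x\uparrow r_1$. Algorithm 1 is consistent by (5), so the Burnetas–Katehakis bound supplies the reverse inequality in (6). ∎

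### B.2 Proof of Theorem 3.3(i)

**Step 1: Underestimation of the best arm.** Let $\Xi=\sup_j(r_1-V_{1,j})_+$. By Cauchy–Schwarz and Lemma 2.4(i)–(ii),
$$\mathbb E\Xi\le\sum_j\sqrt{27v_1/n_j}\,\min\{1,Kn_j/T\}\lesssim\sqrt{v_1K/T}\lesssim S\sqrt{K/T}.$$
The second inequality holds because the terms decay geometrically on both sides of $n_j=T/K$.

**Step 2: Overestimation of a suboptimal arm.** Let $\tau_k$ be the first $n_j$ with $V_{k,j}<r_k+\Delta_k/2$. Let $M_k$ be the value of $M$ in Lemma 2.4(iii) for $d=\Delta_k/2$, and put $b^*=4+\lceil2\log^+(T/(KM_k))\rceil$. If $n_j\ge b^*M_k$, then $b_j\le b^*$. Therefore
$$\mathbb E\tau_k\le3+\sum_jn_j\,\mathbb P\Big(V_{k,j}\ge r_k+\frac{\Delta_k}2\Big)\le3+10b^*M_k\lesssim M_k+\sqrt{M_kT/K}.$$
Moreover,
$$\Delta_k^2M_k\lesssim(\Delta_k^2+r_k^2)/p_k+p_kC^2\le S^2.$$
Hence $\Delta_k\mathbb E\tau_k\lesssim S\sqrt{T/K}$ whenever $\Delta_k\ge S\sqrt{K/T}$.

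**Step 3: Summation.** Suppose $A_t=k$, $U_1(t)\ge r_1$ and $\Delta_k\ge2\Xi$. The capped index of arm 1 is then at least $r_k+\Delta_k/2$, and so is that of arm $k$. This forces $N_k(t-1)<\tau_k$, which can happen on at most $\tau_k$ pulls. Inequality (11) holds under any sampling rule, so
$$\mathcal R(T)\le2r_1+2T\,\mathbb E\Xi+S\sqrt{KT}+\sum_{k:\,\Delta_k\ge S\sqrt{K/T}}\Delta_k\mathbb E\tau_k\lesssim S\sqrt{KT}.$$

**Step 4: The asymptotic constant.** Fix the instance, a suboptimal arm $k$ and $x\in(r_k,r_1)$. Let $\epsilon=(r_1-x)/2$. By Lemma 2.4(i)–(ii), splitting the sum at $n_j=\sqrt T$,
$$\mathbb P(\Xi>\epsilon)\le\sum_j\min\Big\{3\Big(\frac{Kn_j}T\Big)^2,\frac{27v_1^2}{n_j^2\epsilon^4}\Big\}=O(1/T).$$
If $\Xi\le\epsilon$, $U_1(t)\ge r_1$ and $A_t=k$, then $U_k(t)>x$. So (12) holds for Algorithm 2 with an additional $O(1)$ term. The upper bound in Step 5 of Appendix B.1 now applies unchanged. ∎

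## C Proof of the Regret Lower Bounds

### C.1 Proof of Theorem 3.2

Constants in this proof may depend on $\theta$, $C$ and $\kappa$. Fix a suboptimal arm. For $0<d<1-r$, let $H(d)$ be (4) with $d$ in place of $\Delta_k$, and let
$$\mathcal D(d)=\inf\{\operatorname{kl}(p,q)+pL(F,m):\ p\le q\le1,\ qm=r+d\}.$$
Steps 1 and 2 show that
$$d/\mathcal D(d)\gtrsim H(d). \tag{16}$$

**Step 1: Changing the non-zero part.** Let $z=d/(pC)$ and
$$H'=\frac{p\sigma^2}d+C\log^{1/\theta}(e+1/z)+Cz^{1/(1+\theta)}.$$
We show that $d/\mathcal D(d)\gtrsim H'$. Note that $H'\ge C$, and that $H'\lesssim Cz^{1/(1+\theta)}$ when $z>1$.

The choice $q=p$, $m=\mu+Cz$ and Lemma 2.3(ii) give $d/\mathcal D(d)\gtrsim Cz\,h(Cz)$. For $z\le1$, the right side is at least $H'/2$. For $1<z\le z_0:=\max\{1,(3/C)^{1+\theta}\}$, it equals $Cz^{1-\theta}\gtrsim H'$.

For $z>z_0$, take $w=Cz^{1/(1+\theta)}>3$, $m=\mu+w$ and $q=(r+d)/m$. Since $pw\le d$,
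$$0\le q-p\le d/w,\qquad p\le d/w<1/3.$$
So $q<2/3$, and (8) gives $\operatorname{kl}(p,q)\le3d/w$. Lemma 2.3(ii) gives $pL(F,m)\lesssim p(w/C)^\theta=d/w$. Hence $d/\mathcal D(d)\gtrsim w\gtrsim H'$.

**Step 2: Changing only the probability.** Put $H''=p(1-p)\mu^2/d+(1-p)\mu$. Since $p\mu<1$, we have $H(d)\le H'+H''+1$.

If $d/\mu\le(1-p)/2$, choose $m=\mu$ and $q=p+d/\mu$. Then $1-q\ge(1-p)/2$, and (8) gives
$$d/\mathcal D(d)\ge\mu^2q(1-q)/d\ge H''/2.$$
Otherwise $(1-p)\mu<2d$, so $H''\le2r+2d\le2$. In both cases $H(d)\le H'+2d/\mathcal D(d)+3$. Since $3\le3H'/C$, Step 1 proves (16).

**Step 3: Part (i).** By Step 4 of Appendix B.1, $\mathcal K_k=\mathcal K(r_1)\le\mathcal D(\Delta_k)$. Apply (16) and the Burnetas–Katehakis bound.

**Step 4: Part (ii).** Let $T\Delta_k\ge8\rho$ and $E=\{N_k(T)>T/2\}$. The regret hypothesis gives $\mathbb P(E)\le2\rho/(T\Delta_k)$. Replace arm $k$ by an arm $(q,G)$ with $q\ge p_k$ and mean in $[r_1+\Delta_k,1)$. This interval is non-empty because $r_1<1/2$. Under the new law $\mathbb P'$, every other arm has gap at least $\Delta_k$, so $\mathbb P'(E^c)\le2\rho/(T\Delta_k)$.

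The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\operatorname{KL}(\mathbb P,\mathbb P')}$ [17, Theorem 14.2]. With the chain rule for divergence, it gives
$$\mathbb EN_k(T)\,\big(\operatorname{kl}(p_k,q)+p_k\operatorname{KL}(F_k,G)\big)\ge\log\frac{T\Delta_k}{8\rho}.$$
Take the infimum over replacements with mean $r_k+2\Delta_k$. By (16) and $H(2\Delta_k)\gtrsim H_k$,
$$\Delta_k\mathbb EN_k(T)\gtrsim H_k\log\frac{T\Delta_k}{8\rho}.$$

Next take $q=p_k$, and let $G$ be a translate of $F_k$ that puts the arm's mean in $[r_1+\Delta_k,1)$. All but countably many translates have no atom at zero, so $G$ can be chosen in the model. The two experiments can be coupled to agree until arm $k$ first returns a non-zero reward. That happens within $T$ rounds with probability at most $p_k\mathbb EN_k(T)$. Therefore
$$p_k\mathbb EN_k(T)\ge\mathbb P'(E)-\mathbb P(E)\ge1/2.$$
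Average the two lower bounds on $\Delta_k\mathbb EN_k(T)$ and sum over $k$. ∎

### C.2 Proof of Theorem 3.3(ii)

The upper bound follows from part (i) and $\mathcal R(T)\le\bar rT$. For the lower bound, put $S_0=\bar r/\sqrt p+C\sqrt p$ and $a=C(\log2)^{1/\theta}/2$.

**Step 1: Two close arms.** For each $d\in(0,\bar r/2]$ we construct admissible arms $P$ and $Q$ with means $\bar r/2$ and $\bar r/2+d$, and with $\operatorname{KL}(P,Q)\lesssim d^2/S_0^2$.

If $pa\le\bar r$, then $S_0\lesssim\bar r/\sqrt p$. Let $X=\bar r/(2p)$ under both arms, with non-zero probabilities $p$ and $p(1+2d/\bar r)\le1/2$. By (8), $\operatorname{KL}(P,Q)\le8pd^2/\bar r^2$.

If $pa>\bar r$, then $S_0\lesssim a\sqrt p$. Give both arms non-zero probability $p$, and let $X$ take the two non-zero values $\bar r/(2p)\pm a$. Their probabilities are $1/2$ under $P$ and $(1\pm\eta)/2$ under $Q$, where $\eta=d/(pa)<1/2$. Both laws are admissible, because $|X-\mathbb EX|\le2a$ and $\psi(2a)=2$. Moreover,
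$$\operatorname{KL}(P,Q)=-\frac p2\log(1-\eta^2)\le\frac{d^2}{pa^2}.$$

**Step 2: Hiding the better arm.** We follow the argument of [4]. When every arm is $P$, some arm $k$ has $\mathbb EN_k(T)\le T/K$. Replace it by $Q$. By Pinsker's inequality, its expected number of pulls is now at most
$$\frac TK+T\sqrt{\frac{T\operatorname{KL}(P,Q)}{2K}}.$$
Choose $d=\min\{\bar r/2,\ cS_0\sqrt{K/T}\}$, with $c=c(\theta)$ small enough that the square root is at most $1/4$. Since $K\ge2$, the regret on the new instance is at least $dT/4$, which has the stated order. ∎
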